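# The Sharp Decay Condition for a Local Linear Confidence Band with Uncorrelated Principal Component Scores

Claude

*Autonomous unpublished manuscript*

*Song, Liu, Shao and Yang (2014) justified a local linear confidence band for the mean of dense functional data when the scaled eigenfunctions satisfy $\sum_k\|\phi_k\|_\infty<\infty$. We determine how far this condition can be relaxed. The mean is $C^2$, the grid is equally spaced and of polynomial size, the band uses the true covariance, and the limiting Gaussian process is continuous. Suppose that the scores are uncorrelated with bounded moments of order $\eta>2$, and that $\|\phi_k\|_\infty\le c_k$ with $c_k$ nonincreasing. Some undersmoothing bandwidth gives correct asymptotic coverage for all such processes if and only if $c_k=o(k^{-(3\eta-4)/(5\eta-8)})$. Under the original strong approximation assumption, $\sum_k\|\phi_k\|_\infty^{q}<\infty$ is enough exactly when $q\le3/2$. For slower polynomial decay we find the minimax rate among all estimators computed from the cross-sectional means, and we show that clipping the observations restores the band.*

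**Keywords** Aliasing; Confidence band; Functional data; Karhunen–Loève expansion; Local linear smoothing; Lower bound.

**Mathematics Subject Classification** primary 62G15, 62G08; secondary 62G20, 60F17.

## 1. Introduction

Functional data consist of $n$ random curves, each recorded with noise at $N$ points. When $N$ is large enough, the mean curve can be estimated at the rate $n^{-1/2}$. For a twice differentiable mean, the required order of $N$ is $n^{1/4}$ in $L^2$ (Cai and Yuan, 2011). In the supremum norm, with Hölder continuous trajectories, it is $n^{1/4}\log n$ (Berger et al., 2023).

Simultaneous confidence bands in this dense regime were obtained by Degras (2011) under a Hölder condition on the trajectories. Cao et al. (2012), for splines, and Song et al. (2014), for local linear smoothing, worked instead with the Karhunen–Loève expansion $\sum_k\xi_k\phi_k$. They assumed a strong approximation for the uncorrelated scores $\xi_k$, together with
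$$\sum_k\|\phi_k\|_\infty<\infty. \tag{1.1}$$
Their proofs show that the smoother is equivalent to the infeasible average of the true trajectories.

Recent work avoids this average. Hahn (1977) had shown that it need not satisfy a central limit theorem in $C[0,1]$. Bastian and Kutta (2026) gave criteria for bands built from maxima over a grid, and an example in which the grid maximum converges while the full supremum does not. Bastian (2026) needs only a bounded Gaussian limit and slightly more than two moments of the supremum norm of a trajectory. Once (1.1) fails, however, that norm can have infinite mean even with bounded scores, so moment conditions on it do not decide how slowly the $\phi_k$ may decay.

We answer this question in the worst case over uncorrelated scores with $\eta>2$ bounded moments, for polynomial $N$ and a continuous Gaussian limit. Equivalence with the infeasible average requires summability. The band itself survives up to $\|\phi_k\|_\infty=o(k^{-s_\eta})$ and no further, where $s_\eta=2/3$ for four moments and $s_\eta=3/5$ for bounded scores. For decay $k^{-s}$ with $1/2<s<s_\eta$, every estimator computed from the cross-sectional means loses a power of $n$. For trigonometric eigenfunctions with exactly this decay and $\eta\ge8/3$, denser sampling recovers the loss, but the required $N$ rises from $n^{1/4}$ towards $n^{1/2}$.

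The lower bounds use scores that occasionally act together. On the grid $j/N$, many small high-frequency components then alias to one smooth spike, which after averaging cannot be told apart from the mean. It is known that one large observation can spoil a high-dimensional Gaussian approximation (Kock and Preinerstorfer, 2024), and that truncation can restore a functional central limit theorem (Mendelson and Zinn, 2006). Our upper bound uses the stopping argument of Hoffmann-Jørgensen (1974) and the familiar division of a coefficient sequence into $\ell^1$ and $\ell^2$ parts (Montgomery-Smith, 1990).

Section 2 states the results, Sec. 3 decomposes the estimation error, and Sec. 4 constructs the aliased spikes. All proofs are in the Appendix.

## 2. Model and Main Results

For $1\le i\le n$ and $1\le j\le N$ we observe
$$Y_{ij}=m(j/N)+X_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad X_i(x)=\sum_k\xi_{ik}\phi_k(x). \tag{2.1}$$
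The $X_i$ are iid with continuous paths, and the series converges in mean square at each $x$. The scores of a subject are uncorrelated, with mean 0 and variance 1. The $\phi_k$ are continuous and mutually orthogonal, so they are the eigenfunctions of $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$ multiplied by the square roots of the eigenvalues. They may be finite in number and listed in any order. A bar denotes an average over subjects, and $\|\xi\|_\eta$ is the $L^\eta$ norm of a random variable.

Let $Wf(x)=\sum_jw_j(x)f(j/N)$ be the local linear smoother with kernel $K$ and bandwidth $h$. The estimator is $\hat m(x)=\sum_jw_j(x)\bar Y_{\cdot j}$, and the infeasible estimator is $\bar m=m+\bar X$. Let $Z$ be the centered Gaussian process with covariance $G$, and let $Q_{1-\alpha}$ be the $1-\alpha$ quantile of $\sup_x|Z(x)|G(x,x)^{-1/2}$. The band in Corollary 1 of Song et al. (2014) is
$$\hat m(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha},\qquad x\in[0,1]. \tag{2.2}$$
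We call it *asymptotically exact* if its coverage probability tends to $1-\alpha$ for every $\alpha\in(0,1)$. Our assumptions are as follows.

**(B1)** *$N/(n^{1/4}\log n)\to\infty$, and $N=O(n^\theta)$ for some $\theta<\infty$.*

**(B2)** *$m\in C^2[0,1]$ and $\sigma$ is bounded. The $\varepsilon_{ij}$ are iid, centered and independent of the $X_i$, with a finite moment of order $\eta'>2+2\theta$.*

**(B3)** *$K$ is a symmetric Lipschitz probability density on $\mathbb R$ with support $[-1,1]$.*

**(B4)** *$Z$ has continuous paths, and $G(x,x)>0$ for all $x$.*

A bandwidth sequence is *admissible* if $nh^4\to0$ and $Nh/\log n\to\infty$, as Song et al. require. For $\eta\in(2,\infty]$ and a positive nonincreasing sequence $c$, let $\mathcal P(c,\eta)$ be the set of laws of $X_1$ that satisfy (B4),
$$\sup_k\|\xi_{1k}\|_\eta<\infty,\qquad\text{and}\qquad \|\phi_k\|_\infty\le c_k\ \text{ for all }k.$$
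For a decay exponent $s\in(1/2,1)$, put
$$\beta=1-\frac2\eta,\qquad \gamma=\beta\Big(s-\frac12\Big),\qquad s_\eta=\frac{1+2\beta}{1+4\beta}=\frac{3\eta-4}{5\eta-8}.$$
Then $\gamma-(1-s)/4$ has the sign of $s-s_\eta$.

We begin with the infeasible estimator. Part (a) below is essentially Theorem 2 of Song et al., and part (b) shows that its summability condition cannot be weakened.

**Theorem 1.** *Assume (B1)–(B3), and let $h$ be admissible.*

*(a) If $\sum c_k<\infty$, then $\|\hat m-\bar m\|_\infty=o_p(n^{-1/2})$ for every law in $\mathcal P(c,\eta)$.*

*(b) If $\sum c_k=\infty$, then $\mathcal P(c,\eta)$ contains a law with uniformly bounded scores for which $\|\bar m-m\|_\infty\to\infty$ in probability, although (2.2) is asymptotically exact.*

The next theorem gives the exact range of the band.

**Theorem 2.** *Assume (B1)–(B3).*

*(a) If $c_k=o(k^{-s_\eta})$, there is an admissible bandwidth for which (2.2) is asymptotically exact under every law in $\mathcal P(c,\eta)$. If $c_k=O(k^{-s})$ with $s_\eta<s<1$, every admissible bandwidth with $n^\gamma h^{1-s}\to\infty$ has this property.*

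*(b) If $c_k\ne o(k^{-s_\eta})$, then for every admissible bandwidth $\mathcal P(c,\eta)$ contains a fixed law, with stationary covariance, under which the coverage probability of (2.2) has lower limit 0 for every $\alpha$.*

Assumption (A5) of Song et al. asks the following of the scores. There are $\rho\in(0,1/2)$, $\gamma_1>1$, constants $C_1,C_2$ and, for each $n$, iid standard normal variables $Z_{ik}$ such that
$$\sup_kP\Big\{\max_{t\le n}\Big|\sum_{i\le t}(\xi_{ik}-Z_{ik})\Big|>C_1n^\rho\Big\}\le C_2n^{-\gamma_1}. \tag{2.3}$$

**Corollary 1.** *Assume (B1)–(B3). If (B4) and (2.3) hold and $\sum_k\|\phi_k\|_\infty^{3/2}<\infty$, then (2.2) is asymptotically exact for every admissible $h\ge n^{-1/4}/\log n$. For every $q>3/2$ and every admissible $h$, there is a law satisfying (B4), (2.3) and $\sum_k\|\phi_k\|_\infty^q<\infty$ under which the coverage probability has lower limit 0.*

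Changing the smoother does not remove the obstruction. Let $\mathcal M=\{m\in C^2[0,1]:\|m^{(r)}\|_\infty\le1,\ r=0,1,2\}$. For a class $\mathcal P$ of laws, with the noise distribution and $\sigma$ fixed, define
$$\mathcal R_n(\mathcal P)=\inf_{\check m}\ \sup_{m\in\mathcal M,\ P\in\mathcal P}E\|\check m-m\|_\infty,$$
where $\check m$ ranges over all measurable $C[0,1]$-valued functions of $(\bar Y_{\cdot1},\dots,\bar Y_{\cdot N})$. This covers kernel, spline and thresholding estimators, with any tuning that is deterministic or computed from these means.

We consider two classes, each with (B4) and $\sup_k\|\xi_{1k}\|_\eta\le3$. The class $\mathcal P_s$ consists of the laws with $\|\phi_k\|_\infty\le k^{-s}$ and $E\|Z\|_\infty\le1$. In the class $\mathcal T_s$ the covariance is fixed and known:
$$\phi_{2\omega-1}(x)=\omega^{-s}\cos2\pi\omega x,\qquad\phi_{2\omega}(x)=\omega^{-s}\sin2\pi\omega x,\qquad\omega=1,2,\dots$$

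**Theorem 3.** *Assume (B1)–(B3), and let $1/2<s<1$.*

*(a) $\mathcal R_n(\mathcal P_s)\asymp n^{-1/2}+n^{-(1+2\gamma)/(3-s)}$.*

*(b) Suppose also that $\eta\ge8/3$ and that $K'$ has bounded variation. Then*
$$\mathcal R_n(\mathcal T_s)\asymp n^{-1/2}+\big(n^{1/2+\gamma}N^s\big)^{-2/3}.$$
*If $N/n^{(1/4-\gamma)/s}\to\infty$, some admissible bandwidth makes (2.2) asymptotically exact under every law in $\mathcal T_s$.*

*Both rates are attained by $\hat m$ with a suitable bandwidth.*

**Remark 1.** As $s\downarrow1/2$, the exponent in (a) tends to $2/5$, whatever the polynomial size of $N$ and even without measurement error. In (b), the rate $n^{-1/2}$ is attainable exactly when $N\gtrsim n^{(1/4-\gamma)/s}$. This exponent exceeds $1/4$ when $s<s_\eta$ and tends to $1/2$ as $s\downarrow1/2$. For bounded scores and $s=0.55$ it is $4/11$.

The restriction to cross-sectional means is essential. Let $\hat m^*$ be the local linear estimator computed after clipping each $Y_{ij}$ to $[-b,b]$, where $b=n^{1/2}/\log^2n$.

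**Theorem 4.** *Assume (B1)–(B3), and let $c_k=O(k^{-s})$ for some $s>1/2$. For every admissible bandwidth and every law in $\mathcal P(c,\eta)$, the band (2.2) centered at $\hat m^*$ is asymptotically exact.*

**Remark 2.** Dependence among the scores is also essential. If they are independent, decay $O(k^{-s})$ with any $s>1/2$ suffices without clipping; see the end of Sec. A.3.

## 3. Decomposition

Put $\delta=\min(1,\eta-2)$ and $k_0=\lfloor n^{\delta/24}\rfloor$. Write $X_i=X_i^{\rm lo}+X_i^{\rm hi}$, where $X_i^{\rm lo}$ contains the terms with $k\le k_0$. Then
$$\hat m-m=(Wm-m)+\tilde e+W\bar X^{\rm lo}+W\bar X^{\rm hi}, \tag{3.1}$$
where $\tilde e(x)=\sum_jw_j(x)\sigma(j/N)\bar\varepsilon_{\cdot j}$. Represent $Z$ as $\sum_kz_k\phi_k$ with iid standard normal $z_k$, and let $Z^{\rm lo}=\sum_{k\le k_0}z_k\phi_k$. For a Lipschitz function $g$, set $\|g\|_h=\|g\|_\infty+h\|g'\|_\infty$.

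The three propositions below assume (B1)–(B4), $h\to0$, $Nh\ge\log n$, and
$$\|\xi_{1k}\|_\eta\le B,\qquad\|\phi_k\|_\infty\le Bk^{-s}$$
for some $B$ and $s\in(1/2,1)$. They hold for large $n$, with constants that depend on the law of $X_1$ only through $B$, $s$ and $\eta$.

**Proposition 1.** *$\|Wm-m\|_\infty\le Ch^2\|m''\|_\infty$, and $n^{1/2}E\|\tilde e\|_\infty\le C\{\log n/(Nh)\}^{1/2}$.*

**Proposition 2.** *$n^{1/2}W\bar X^{\rm lo}$ converges weakly to $Z$ in $C[0,1]$, and $n^{1/2}E\|W\bar X^{\rm lo}\|_\infty\le C(1+E\|Z\|_\infty)$.*

**Proposition 3.** *Let $b_k=\|W\phi_k\|_h$ and $\mu=\delta(2s-1)/96$. For $J\subset\{k:k>k_0\}$ and finite $I\subset J$,*
$$n^{1/2}E\Big\|\sum_{k\in J}\bar\xi_{\cdot k}W\phi_k\Big\|_\infty\le C\Big\{n^{-\mu}+n^{-\beta/2}\sum_{k\in I}b_k+\Big(h^{-1}\sum_{k\in J\setminus I}b_k^2\Big)^{1/2}\Big\}. \tag{3.2}$$
*If, for every $l$, the $l$th largest of $(b_k)_{k\in J}$ is at most $Al^{-s}$, then the left side is at most*
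$$C\big(n^{-\mu}+An^{-\gamma}h^{s-1}\big). \tag{3.3}$$

At $h=n^{-1/4}$, the factor $n^{-\gamma}h^{s-1}$ is bounded exactly when $s\ge s_\eta$. Since (3.3) has no logarithmic factor, it also settles the boundary case.

## 4. Aliased Spikes

We now build a process that attains (3.3). Fix $p\in(0,1]$ and integers $1\le d\le N$ and $1\le L\le p^{-\beta}$. Take positive amplitudes $a_\omega$ at the $Ld$ distinct frequencies
$$\Omega=\{lN+r:1\le l\le L,\ 1\le r\le d\}.$$
Let $\chi$ be Bernoulli$(p)$, let $U$ be uniform on $[0,1]$, and let $R_{lr},R'_{lr}$ be symmetric random signs, all independent. Choose $\vartheta\in[0,1]$ with $2\vartheta-\vartheta^2=Lp^\beta/2$, and define
$$\begin{aligned}
\xi_{lN+r}&=R_{lr}-\frac\vartheta L\sum_{l'=1}^LR_{l'r}+\chi p^{-1/\eta}\cos2\pi rU,\\
\xi'_{lN+r}&=R'_{lr}-\frac\vartheta L\sum_{l'=1}^LR'_{l'r}+\chi p^{-1/\eta}\sin2\pi rU.
\end{aligned} \tag{4.1}$$
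The last term makes the scores act together, and the middle term cancels the resulting correlation. We call
$$X^\Omega(x)=\sum_{\omega\in\Omega}a_\omega(\xi_\omega\cos2\pi\omega x+\xi'_\omega\sin2\pi\omega x)$$
a *block*. Let $X^\circ$ be the same sum with $\chi$ replaced by 0.

**Proposition 4.** *(a) The $2Ld$ scores in (4.1) are centered and uncorrelated, with variance 1 and $L^\eta$ norm at most 3.*

*(b) At the design points, $X^\Omega(j/N)=X^\circ(j/N)+\chi\,\Pi(j/N-U)$, where*
$$\Pi(y)=p^{-1/\eta}\sum_{r=1}^d\Big(\sum_{l=1}^La_{lN+r}\Big)\cos2\pi ry.$$
*With $\tau=\Pi(0)=p^{-1/\eta}\sum_\Omega a_\omega$, we have $\|\Pi^{(i)}\|_\infty\le(2\pi d)^i\tau$ for $i\ge0$.*

*(c) Both $X^\circ$ and the centered Gaussian process with the covariance of $X^\Omega$ have expected supremum norm at most $C\{\log(2LN)\sum_\Omega a_\omega^2\}^{1/2}$.*

## Appendix

The constant $C$ may change from line to line, and $\langle y\rangle$ is the distance from $y$ to the nearest integer. We use repeatedly that a sum of $e^{2\pi iry}$ over consecutive integers $r$ has modulus at most $1/(2\langle y\rangle)$.

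### A.1. Preliminaries

**Lemma A.1.** *Assume (B3), $h\to0$ and $Nh\to\infty$. For large $n$:*

*(i) $\|Wf\|_h\le C\max_j|f(j/N)|$.*

*(ii) $\|Wf-f\|_\infty\le Ch^2\|f''\|_\infty$ for $f\in C^2[0,1]$, and $\|Wf-f\|_\infty\to0$ for continuous $f$.*

*(iii) The sequence $(w_j(x))_j$, extended by zero, has total variation at most $C/(Nh)$.*

*(iv) If $K'$ has bounded variation, and $f(x)$ is $\cos2\pi\omega x$ or $\sin2\pi\omega x$, then $\|Wf\|_h\le C/(1+Nh\langle\omega/N\rangle)$.*

*Proof.* With $u_j=(j/N-x)/h$ and $S_l(x)=(Nh)^{-1}\sum_jK(u_j)u_j^l$,
$$w_j(x)=\frac{K(u_j)}{Nh}\cdot\frac{S_2-S_1u_j}{S_0S_2-S_1^2}.$$
The $S_l$ are Riemann sums for truncated moments of $K$, with error $O(1/(Nh))$. So the denominator is bounded away from zero, by Lemma A.2 of Song et al. (2014). Also $|S_l|+h|S_l'|\le C$ almost everywhere. Hence
$$w_j(x)=(Nh)^{-1}K(u_j)\{A_0(x)+A_1(x)u_j\},\qquad\|A_0\|_h+\|A_1\|_h\le C.$$
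This gives (i) and (iii). The weights reproduce linear functions and vanish for $|u_j|\ge1$, which gives (ii). If $K'$ has bounded variation, (iii) also holds for $(hw_j'(x))_j$ at almost every $x$. Summation by parts, combined with (i), then gives (iv). □

**Lemma A.2.** *Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^D$, with partial sums $S_t$. Let $M=\max_i\|V_i\|_\infty$, and suppose $\sum_iEV_{il}^2\le v$ for each coordinate $l$. For $u>0$ and integers $r\ge1$,*
$$P\Big\{\max_t\|S_t\|_\infty>r(u+M)\Big\}\le D(v/u^2)^r, \tag{A.1}$$
$$E\|S_n\|_\infty\le rEM+2rD^{1/(2r)}v^{1/2}, \tag{A.2}$$
$$E\|S_n\|_\infty\le C\{(v\log2D)^{1/2}+\|M\|_2\log2D\}. \tag{A.3}$$

*Proof.* Fix a coordinate. Starting from time 0, stop each time the partial sum has moved by more than $u$ since the previous stop. By independence and Kolmogorov's inequality, $r$ stops occur by time $n$ with probability at most $(v/u^2)^r$. From one stop to the next the sum moves by at most $u+M$. A union bound gives (A.1), and integration over $u$ gives (A.2). Inequality (A.3) is Lemma 8 of Chernozhukov et al. (2015). □

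**Lemma A.3.** *Let $u\mapsto g_u$ be a continuous map from $[0,1]$ to $C[0,1]$. Suppose that $g_u(u)\ge3\tau/4$, and that $|g_{u'}(u)|\le\tau/4$ whenever $\langle u-u'\rangle>t$. If $U$ is uniform on $[0,1]$, then $P(\|f+g_U\|_\infty<\tau/4)\le2t$ for every $f\in C[0,1]$.*

*Proof.* If $u$ and $u'$ both satisfy the inequality, then $\|g_u-g_{u'}\|_\infty<\tau/2$. Evaluating at $u$ gives $\langle u-u'\rangle\le t$. □

**Lemma A.4.** *Suppose that, under some law in $\mathcal P$, $\bar Y_{\cdot j}=m(j/N)+V(j/N)+T_j$, where the random function $V$ is independent of the vector $T$. If $V'$ is an independent copy of $V$, then*
$$\mathcal R_n(\mathcal P)\ge\tfrac12E\big[\|V-V'\|_\infty1\{V,V'\in\mathcal M\}\big].$$

*Proof.* Take $m=V'$. The maximal risk of $\check m$ is at least $E[\|\check m-V'\|_\infty1\{V,V'\in\mathcal M\}]$. Exchanging $V$ and $V'$ leaves the cross-sectional means unchanged, so this equals $E[\|\check m-V\|_\infty1\{V,V'\in\mathcal M\}]$. Average the two expressions and use the triangle inequality. □

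We also use the Salem–Zygmund inequality (Kahane, 1985, Ch. 6). Suppose that a trigonometric polynomial of degree at most $D\ge2$ is linear in independent symmetric signs or standard normal variables, and has pointwise variance at most $v$. Then its expected supremum norm is at most $C(v\log D)^{1/2}$. Applied to dyadic ranges of frequencies, this shows that trigonometric series with such coefficients and amplitudes $O(\omega^{-s})$, $s>1/2$, have continuous paths.

### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The bias bound is Lemma A.1(ii). By Lemma A.1(iii) and summation by parts,
$$\|\tilde e\|_\infty\le\frac C{nNh}\max_{\mathcal I}\Big|\sum_{i=1}^n\sum_{j\in\mathcal I}\sigma(j/N)\varepsilon_{ij}\Big|,$$
where $\mathcal I$ runs over the at most $N^2$ index intervals of length at most $2Nh+1$. Apply (A.3) to the $nN$ independent summands, with $v\le CnNh$ and $\|M\|_2\le C(nN)^{1/\eta'}\le Cn^{1/2}$. The claim follows because $\log N\le C\log n\le CNh$. □

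*Proof of Proposition 2.* Let $F$ be 1-Lipschitz on $C[0,1]$, and put $f(y)=F(\sum_{k\le k_0}y_kW\phi_k)$. Since $\sum\|\phi_k\|_\infty^2\le C$, the function $f$ is $C$-Lipschitz for the Euclidean norm $|\cdot|$.

Let $f_u(y)=Ef(y+uz)$, with $z$ standard normal in $\mathbb R^{k_0}$. Then $|f-f_u|\le Cuk_0^{1/2}$. By Gaussian integration by parts, the second and third derivatives of $f_u$ in unit directions are bounded by $C/u$ and $C/u^2$. The second order Taylor remainder of $f_u$ for an increment $y$ is therefore at most
$$C\min(|y|^2/u,\ |y|^3/u^2)\le C|y|^{2+\delta}u^{-1-\delta}.$$
The vector of the first $k_0$ scores has identity covariance, and the $(2+\delta)$th moment of its norm is at most $Ck_0^{3/2}$. Replace these vectors by Gaussian ones, one subject at a time, as in Lindeberg's method. With $u=n^{-\delta/8}$,
$$\big|EF(n^{1/2}W\bar X^{\rm lo})-EF(WZ^{\rm lo})\big|\le Cuk_0^{1/2}+Cn^{-\delta/2}k_0^{3/2}u^{-2}\le Cn^{-\delta/16}.$$
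Now $Z^{\rm lo}=E(Z\mid z_1,\dots,z_{k_0})$. Hence $E\|Z^{\rm lo}\|_\infty\le E\|Z\|_\infty<\infty$, and $Z^{\rm lo}\to Z$ almost surely in $C[0,1]$ by martingale convergence. Lemma A.1 gives $WZ^{\rm lo}\to Z$, which proves the weak convergence. Taking $F=\|\cdot\|_\infty$ proves the moment bound. □

### A.3. Proof of Proposition 3

For $\Lambda\subset J$, write $g_\Lambda=n^{1/2}\sum_{k\in\Lambda}\bar\xi_{\cdot k}W\phi_k$. Since the scores are uncorrelated,
$$E\int g_\Lambda^2+h^2E\int(g_\Lambda')^2\le\sum_{k\in\Lambda}b_k^2\le Ck_0^{1-2s}\le Cn^{-4\mu}. \tag{A.4}$$
Every Lipschitz $g$ satisfies $\|g\|_\infty^2\le2h^{-1}\int g^2+2h\int(g')^2$. So $E\|g_{J\setminus I}\|_\infty$ is bounded by the last term of (3.2).

For $g_I$, take a grid of mesh $h^2$, which has $D\le Cn^{2\theta}$ points. The supremum of $|g_I|$ exceeds its grid maximum by at most $h\{\int(g_I')^2\}^{1/2}$, whose mean is at most $Cn^{-2\mu}$ by (A.4). Apply (A.2) to the grid values of $V_i=\sum_{k\in I}\xi_{ik}W\phi_k$. Here
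$$v\le Cn^{1-4\mu},\qquad EM\le n^{1/\eta}\Big\|\sum_{k\in I}|\xi_{1k}|b_k\Big\|_\eta\le Bn^{1/\eta}\sum_{k\in I}b_k.$$
A fixed $r\ge\theta/\mu$ gives $D^{1/(2r)}\le Cn^\mu$. Since $1/\eta-1/2=-\beta/2$, this proves (3.2).

For (3.3), let $I$ index the $k_1=\lceil n^\beta/h\rceil$ largest $b_k$. The last two terms of (3.2) are at most $CAn^{-\beta/2}k_1^{1-s}$ and $CAh^{-1/2}k_1^{1/2-s}$. Both are at most $CAn^{-\gamma}h^{s-1}$. □

Suppose that $h$ is admissible and
$$n^{1/2}\|W\bar X^{\rm hi}\|_\infty=o_p(1). \tag{A.5}$$
Then (3.1) and Propositions 1 and 2 show that $n^{1/2}(\hat m-m)$ converges weakly to $Z$. The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution, so (2.2) is asymptotically exact.

If the scores are independent, we may apply (A.2) to the individual summands $\xi_{ik}W\phi_k$. Then $EM\le Bn^{1/\eta}(\sum b_k^2)^{1/2}\le Cn^{1/\eta}$. Letting $I$ increase to $J$ gives (A.5) for every $s>1/2$, which proves Remark 2.

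### A.4. Proof of Proposition 4

The variables $\cos2\pi rU$ and $\sin2\pi rU$, $1\le r\le d$, are centered and uncorrelated, with variance $1/2$. So the scores are centered, and scores with different $r$ or of different type are uncorrelated. For the same $r$ and type,
$$E\,\xi_{lN+r}\xi_{l'N+r}=1\{l=l'\}-(2\vartheta-\vartheta^2)/L+p^\beta/2=1\{l=l'\}.$$
Each of the three terms in (4.1) has $L^\eta$ norm at most 1. This proves (a).

The terms involving $\chi$ add up to $\chi p^{-1/\eta}\sum_{l,r}a_{lN+r}\cos2\pi\{(lN+r)x-rU\}$. At $x=j/N$ the number $lNx$ is an integer, which gives (b).

The linear map from the signs to the first two terms of (4.1) is a symmetric contraction. So $X^\circ$ has pointwise variance at most $\sum a_\omega^2$, and (c) follows from the Salem–Zygmund inequality. □

### A.5. Proof of Theorem 2

(a) Let $A_n=\sup_{k>k_0}k^sc_k$. By Lemma A.1(i) and (3.3), condition (A.5) holds whenever $A_nn^{-\gamma}h^{s-1}\to0$. This proves the second assertion. For the first, take $s=s_\eta$. Then $A_n\to0$, and the condition reads $A_n(n^{1/4}h)^{s-1}\to0$. If $n^{1/4}h\to0$ slowly enough, this holds and $h$ is admissible by (B1).

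(b) Let $s=s_\eta$. There is $c_0>0$ such that $c_k>c_0k^{-s}$ for infinitely many $k$. We construct independent blocks $\nu=1,2,\dots$ in turn. At stage $\nu$, take such a $k$ and let $n$ be the largest integer with $\nu^2n^{\beta/2}\le k^{1-s}$. With $N=N_n$ and $h=h_n$, form the block with
$$p=\nu/n,\qquad L=\lfloor p^{-\beta}\rfloor,\qquad d=\lfloor k/(4L)\rfloor,\qquad a_\omega=c_0k^{-s}.$$
Let $k\to\infty$ with $\nu$ fixed. Since $1-s=2\beta/(1+4\beta)$, we have, with constants depending on $\nu$,
$$k\asymp n^{\beta+1/4},\qquad L\asymp n^\beta,\qquad d\asymp n^{1/4}. \tag{A.6}$$
In particular $dh\to0$, $d/N\to0$ and $Ld/k\to1/4$. Eventually, therefore,
$$\tau\ge\frac{c_0}5\Big(\frac n\nu\Big)^{1/\eta}k^{1-s}\ge\frac{c_0}5\,\nu\,n^{1/2}. \tag{A.7}$$
Choose $k=k_\nu$, and with it $n=n_\nu$, so large that (A.7) and the following hold.

1. We have $p\le2^{-\nu}$ and $\nu\le d\le N$.
2. The bound in Proposition 4(c), which is $O(k^{1/2-s}\log^{1/2}k)$, is at most $2^{-\nu}$.
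3. All earlier frequencies are below $N$, and the earlier blocks contain at most $k/2$ eigenfunctions.
4. For all $u$, $\|W\Pi(\cdot-u)-\Pi(\cdot-u)\|_\infty\le\tau/8$. This is possible because the left side is at most $C(dh)^2\tau$.

Let $X$ be the sum of all the blocks. By 1 and the Borel–Cantelli lemma, only finitely many of the indicators $\chi$ equal 1. By 2, both $X$ and $Z$ then have continuous paths. The covariance is stationary, with positive variance. By 3, the eigenfunctions are orthogonal, and those of block $\nu$ have indices at most $k_\nu$. Their norms equal $c_0k_\nu^{-s}<c_{k_\nu}$. Since $c$ is nonincreasing, the law of $X$ belongs to $\mathcal P(c,\eta)$.

Take the sample size $n=n_\nu$. With probability at least $1-e^{-\nu}$, some subject has $\chi=1$ in block $\nu$. Let $U$ be the location variable of the first such subject, and condition on everything else. By Proposition 4(b),
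$$n(\hat m-m)=f+g_U,\qquad g_u=W\Pi(\cdot-u),$$
with $f$ fixed. The amplitudes are equal, so $|\Pi(y)|\le\tau/(2d\langle y\rangle)$. By 4, Lemma A.3 applies with $t=4/d$, and
$$P\{n\|\hat m-m\|_\infty<\tau/4\}\le e^{-\nu}+8/\nu.$$
Coverage requires $n\|\hat m-m\|_\infty\le Cn^{1/2}$. By (A.7), its probability tends to zero along $(n_\nu)$. □

### A.6. Proof of Theorem 1

(a) We have $n^{1/2}E\|W\bar X-\bar X\|_\infty\le\sum_k\|W\phi_k-\phi_k\|_\infty$, which tends to zero by Lemma A.1 and dominated convergence. Proposition 1 handles the other terms.

(b) Put $a_\omega=\min(c_{2\omega},1/\omega)$. This sequence is nonincreasing, and $\sum a_\omega=\infty$ by Cauchy's condensation test. Take $\phi_{2\omega-1}=a_\omega\cos2\pi\omega x$ and $\phi_{2\omega}=a_\omega\sin2\pi\omega x$. Divide the positive integers into consecutive finite intervals $\Omega_\nu$ with $\sum_{\Omega_\nu}a_\omega\ge16^\nu$.

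Define the scores independently for each $\nu$. With probability $2^{-\nu}$, let them be $\sqrt2\cos2\pi\omega U_\nu$ and $\sqrt2\sin2\pi\omega U_\nu$, $\omega\in\Omega_\nu$, with $U_\nu$ uniform. Otherwise let them be independent signs. The scores are bounded, centered and orthonormal. Almost surely $X$ differs from a series with independent signs by a trigonometric polynomial. So $X$ and $Z$ are continuous, and the law belongs to $\mathcal P(c,\eta)$.

Since $\|\phi_k\|_\infty\le2/k$ and $1/h=O(n^\theta)$, Theorem 2(a), with $s$ close to 1, shows that (2.2) is asymptotically exact.

Now take $\nu=\lfloor\frac12\log_2n\rfloor$ and $g(y)=\sqrt2\sum_{\Omega_\nu}a_\omega\cos2\pi\omega y$. Then $\tau=g(0)\ge n^2/16$, and $|g(y)|\le1/\langle y\rangle$ by summation by parts. With probability at least $1-e^{-\sqrt n}$, some subject contributes a term $g(\cdot-U_\nu)$. Conditioning as in Sec. A.5 and applying Lemma A.3 with $t=4/\tau$, we obtain
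$$P(\|\bar m-m\|_\infty<n/64)\le e^{-\sqrt n}+8/\tau\to0.\qquad\square$$

### A.7. Proof of Corollary 1

*Sufficiency.* By (2.3) and the Gaussian tail bound, $P(\max_{i\le n}|\xi_{ik}|>3C_1n^\rho)\le Cn^{-\gamma_1}$ uniformly in $k$. Independence of the subjects gives $P(|\xi_{1k}|>3C_1n^\rho)\le Cn^{-1-\gamma_1}$. Since $(1+\gamma_1)/\rho>4$, the scores have uniformly bounded moments of some order $\eta>4$. In decreasing order, $\|\phi_k\|_\infty=O(k^{-2/3})$. Theorem 2(a) applies with $s=2/3$, because $\gamma=\beta/6>1/12$.

*Sharpness.* Choose a finite $\eta>4$ with $qs_\eta>1$, and take the law of Sec. A.5 with $c_k=k^{-s_\eta}$. Only (2.3) remains to be checked. Since $\beta>1/2$, (A.6) allows us to require also that, in block $\nu$, $L\ge k_\nu^{1/2}$ and all scores are bounded by $k_\nu$.

Fix any sample size $n$, and fix $\rho$ with $\max(2/\eta,\ 1/2-1/160)<\rho<1/2$. We couple the blocks independently of one another, so the resulting normal variables are independent across blocks.

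First suppose that $k_\nu>n^{1/40}$. By Komlós et al. (1976), $n$ iid signs can be coupled with iid standard normal variables so that all partial sums differ by at most $C\log n$, except with probability $Cn^{-2}$. Do this independently for each sign in (4.1). The difference between a score and its sign is centered, with variance at most $2/L\le2n^{-1/80}$ and $L^\eta$ norm at most 2. By (A.1), the maximal partial sum of these differences exceeds $2rn^\rho$ with probability at most
$$(2n^{1-1/80-2\rho})^r+2^\eta n^{1-\rho\eta}.$$
For a large fixed $r$, this is $O(n^{-\gamma_1})$ with $\gamma_1>1$.

Next suppose that $k_\nu\le n^{1/40}$. We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by Strassen's theorem. A sum of independent centered vectors in $\mathbb R^D$, each of norm at most $H$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $CD^{5/2}\exp\{-\lambda/(CD^{5/2}H)\}$. For the score vectors of the block, $D^{5/2}H\le k_\nu^4\le n^{1/10}$.

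Split the subjects into at most $\lceil n^{1/4}\rceil$ consecutive groups of size at most $\lceil n^{3/4}\rceil$. Couple each group sum independently, with $\lambda=n^{1/8}$, and write each Gaussian sum as a sum of iid standard normal vectors. Then all discrepancies at the ends of groups are at most $2n^{3/8}$, except with probability $O(n^{-2})$. Within a group, the partial sums of any one score or normal coordinate have sub-Gaussian scale at most $Cn^{3/8+1/40}=Cn^{2/5}$. They all stay below $n^\rho$, except with probability $O(n^{-2})$. These bounds are uniform over the blocks, so (2.3) holds. □

### A.8. Proof of Theorem 3

*Upper bounds.* Let $n^{-1/4}\le h\to0$. Propositions 1–3 give, uniformly over $\mathcal M$ and $\mathcal P_s$,
$$E\|\hat m-m\|_\infty\le C\big(h^2+n^{-1/2}+n^{-1/2-\gamma}h^{s-1}\big).$$
Take $h=\max\{n^{-1/4},\ n^{-(1/2+\gamma)/(3-s)}\}$.

For $\mathcal T_s$, separate the frequencies at $N/2$. For $\omega\le N/2$, Lemma A.1(iv) bounds the corresponding $b_k$ by $C\omega^{-s}/(1+h\omega)$. These bounds sum to at most $Ch^{s-1}$, and we use (3.2) with $I=J$.

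For $\omega>N/2$, write $\omega=lN+r$ with $l\ge1$ and $-N/2<r\le N/2$. Then $b_k\le C(lN)^{-s}/(1+h|r|)$. Since $1/s>1$, the number of these $b_k$ that exceed $u$ is at most
$$CN^{-1}u^{-1/s}\sum_{r\in\mathbb Z}(1+h|r|)^{-1/s}\le C(Nh)^{-1}u^{-1/s}.$$
So (3.3) applies with $A=C(Nh)^{-s}$. Altogether, whenever $h\to0$ and $Nh\ge\log n$,
$$n^{1/2}E\|W\bar X^{\rm hi}\|_\infty\le C\big(n^{-\mu}+n^{-\beta/2}h^{s-1}+n^{-\gamma}N^{-s}h^{-1}\big). \tag{A.8}$$
As $\beta\ge1/4$, the middle term is at most $n^{(1-2s)/8}$ for $h\ge n^{-1/4}$. The choice $h=\max\{n^{-1/4},\ (n^{1/2+\gamma}N^s)^{-1/3}\}$ gives the upper bound in (b).

If $N/n^{(1/4-\gamma)/s}\to\infty$, the right side of (A.8) tends to zero at $h=n^{-1/4}$. It still does so when $n^{1/4}h\to0$ slowly enough, which gives (A.5) for an admissible bandwidth.

*Lower bounds.* Each class contains a law whose scores are independent signs; in $\mathcal P_s$, take the single function $\phi_1=1$. Lemma A.4 with $V=\bar\xi_{\cdot1}\phi_1$ gives a lower bound of order $n^{-1/2}$. We may therefore suppose that the second term of the stated rate is the larger one.

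Take a block with $p=1/n$ and $L=\lfloor n^\beta\rfloor$, and apply Lemma A.4 with $V=n^{-1}\sum_i\chi_i\Pi(\cdot-U_i)$. With probability tending to $2e^{-2}>1/4$, exactly one of the $2n$ indicators in $V$ and $V'$ equals 1. On that event $\|V-V'\|_\infty=\tau/n$, and both functions lie in $\mathcal M$ provided $(2\pi d)^2\tau\le n$. Thus, for large $n$,
$$\mathcal R_n\ge\tau/(8n)\qquad\text{whenever }(2\pi d)^2\tau\le n. \tag{A.9}$$
Note that $p^{-1/\eta}L^{1-s}\asymp n^{1/2-\gamma}$.

For (a), let $X$ be the block with $a_\omega=(2Ld)^{-s}$. Then $\|\phi_k\|_\infty\le k^{-s}$, and $E\|Z\|_\infty\to0$ by Proposition 4(c). So the law belongs to $\mathcal P_s$ for large $n$. Here $\tau/n\asymp n^{-1/2-\gamma}d^{1-s}$, and we take $d=\lfloor\kappa n^{(1/2+\gamma)/(3-s)}\rfloor$.

For (b), use $a_\omega=\omega^{-s}$, with independent signs as scores at all frequencies outside the block. The law belongs to $\mathcal T_s$. Here $\tau/n\asymp n^{-1/2-\gamma}N^{-s}d$, and we take $d=\lfloor\kappa(n^{1/2+\gamma}N^s)^{1/3}\rfloor$.

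In both cases, a small constant $\kappa>0$ ensures $d\le n^{1/4}\le N$ and the condition in (A.9). Moreover $\tau/n\asymp d^{-2}$, which is the stated rate. □

### A.9. Proof of Theorem 4

We may assume $s<1$. Let $T$ denote clipping to $[-b,b]$, and put
$$Y^{\rm lo}_{ij}=Y_{ij}-X_i^{\rm hi}(j/N),\qquad\Delta_{ij}=T(Y_{ij})-T(Y^{\rm lo}_{ij}).$$
The $L^\eta$ norm of $\|X_1^{\rm lo}\|_\infty$ is at most $Ck_0^{1/2}$, and $1/\eta\le1/2-\delta/6$. Hence
$$\max_{i,j}|Y^{\rm lo}_{ij}|=O_p\{n^{1/\eta}k_0^{1/2}+(nN)^{1/\eta'}\}=o_p(b).$$
With probability tending to one, $\hat m^*-m$ is therefore given by (3.1) with $W\bar X^{\rm hi}$ replaced by $\sum_jw_j\bar\Delta_{\cdot j}$. It suffices to show that $\max_j|\bar\Delta_{\cdot j}|=o_p(n^{-1/2})$.

We have $|\Delta_{ij}|\le\min\{2b,\ |X_i^{\rm hi}(j/N)|\}$ and $EX_1^{\rm hi}(x)^2\le Cn^{-4\mu}$. By (A.3),
$$E\max_j|\bar\Delta_{\cdot j}-E\Delta_{1j}|\le C\{(n^{-1-4\mu}\log n)^{1/2}+bn^{-1}\log n\}=o(n^{-1/2}).$$
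Since $X_1^{\rm hi}$ is centered, $|E\Delta_{1j}|\le E(|Y_{1j}|-b)_++E(|Y^{\rm lo}_{1j}|-b)_+$. Split $Y_{1j}$ into $X_1^{\rm hi}(j/N)$, $X_1^{\rm lo}(j/N)$ and the remaining terms, and allot $b/3$ to each. Using moments of orders $2$, $2+\delta$ and $\eta'$ respectively, we obtain, uniformly in $j$,
$$|E\Delta_{1j}|\le C\big(n^{-4\mu}b^{-1}+k_0^{3/2}b^{-1-\delta}+b^{1-\eta'}\big)=o(n^{-1/2}).\qquad\square$$
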